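# Error floors of smooth losses for learning smooth boundaries via pairwise binary classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Waida and Kanamori learn smooth partitions from similar and dissimilar pairs with the hinge loss, and ask whether other losses can take its place. We study this question for population minimizers over all measurable embeddings into a ball of $\mathbb R^D$, with an inner-product score at temperature $T$ and an arbitrary decoder.

Consider a convex pairwise loss with Lipschitz derivatives and positive curvature at its neutral score, such as the spectral contrastive loss or the logistic loss with a fixed negative bias. For every $T\le 1/4$ and every sufficiently large $D$, we construct a distribution on which each minimizer has decoding error at least $c(T+D^{-1/2})$. It has three classes of equal mass, flat boundaries, and a Massart margin depending only on the loss. On the same distribution the hinge loss has error zero with $D=3$.

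We also prove an upper bound $C(T+1/(TD))$ for every local minimizer. It assumes uniform marginals, balanced labels, a bounded density, a Massart margin, and a monotonicity and growth condition satisfied by both losses above. For a sufficiently small fixed margin, the worst-case error at the best temperature therefore has exact order $D^{-1/2}$. For InfoNCE with infinitely many negative samples and $T\le1$, a six-class example gives error at least $cT$ in every dimension $D\ge CT^{-2}$.

## 1 Introduction

Let $\mathcal X=[0,1]^K$ carry the Lebesgue measure $\mu$, and let $\mathcal K_1,\dots,\mathcal K_{d_1}$ be an unknown partition of $\mathcal X$. In the model of Waida and Kanamori (2025), one observes triples $(X,X',Y)$. The label $Y=1$ is more likely than $Y=-1$ exactly when $X$ and $X'$ lie in the same subset. They prove that Hölder boundaries are learnable by minimizing a pairwise hinge loss over a localized class of ReLU networks.

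Their analysis starts from a population-level fact: an embedding that sends each subset to its own vertex of a simplex minimizes the hinge risk. In their Section 7 they leave open whether other losses, including InfoNCE, can be used instead.

**Question 1.1.** If the hinge loss is replaced by a smooth convex loss, does a risk-minimizing embedding still determine the partition? If not, how much of the partition can be lost?

For unrestricted real-valued scores, every classification-calibrated loss recovers the Bayes classifier (Bartlett et al., 2006). An embedding, however, produces a positive semidefinite score of bounded rank and often of bounded size. Question 1.1 concerns the effect of these constraints.

**Problem setting.** We minimize the population risk over all measurable $f:\mathcal X\to\mathbb R^D$ with $|f|^2\le t$, using the score $\langle f(x),f(x')\rangle$. This amounts to using the unit ball at temperature $T=1/t$. We then allow the best measurable decoder, chosen with knowledge of the distribution. Sampling error, network approximation and the order of the subsets thus play no role.

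**Outline of the main results.** The answer to the first part of Question 1.1 is negative, and the loss of information can be quantified sharply.

**Theorem 1.2 (Informal, see Theorems 3.4 and 3.5).** *Consider the spectral loss, or the logistic loss with a fixed negative bias. Take distributions with uniform marginals, balanced labels, a bounded density and a sufficiently small fixed Massart margin. For $t\ge4$ and large $D$, the worst-case decoding error of a population minimizer lies between*
$$c\,(t^{-1}+D^{-1/2})\qquad\text{and}\qquad C\,(t^{-1}+t/D).$$
*For the spectral loss, the lower bound is sharp for all $t\in[4,\infty]$.*

With these losses, a worst-case population error of $\varepsilon$ therefore requires dimension of order $\varepsilon^{-2}$. The hinge loss has error zero in dimension $d_1$.

**Proof method.** For the lower bound, we choose an embedding that identifies parts of two classes, and then construct a distribution for which it is globally optimal. Variation of the noise inside the classes uses up either the available norm or the available dimensions. For the upper bound, we show that a large overlap between two classes gives a direction of negative curvature.

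**Organization of the paper.** Sections 2 and 3 contain the definitions and the results, and Section 4 outlines the proofs. Sections 5–7 contain the discussion, related literature and conclusion. Complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Integrals are taken with respect to $\mu$, and $|\cdot|$ is the Euclidean norm. We identify a symmetric kernel with its integral operator on $L^2(\mathcal X)$. The symbols $\succeq$ and $\|\cdot\|_{\rm op}$ refer to operators, whereas products of kernels are pointwise. We write $(g\otimes h)(x,x')=g(x)h(x')$ and $s_+=\max\{s,0\}$.

### 2.2 Noise Condition and Smooth Boundaries

Following Tsai et al. (2020), the pair $(X,X')$ has a symmetric density $q$ given $Y=1$. Given $Y=-1$, its density is the product of the marginals of $q$.

**Definition 2.1.** For $0<\theta<1<M$, the class $\mathcal Q(\theta,M)$ consists of the distributions with $p_Y(1)=1/2$ and uniform marginals such that $0\le q\le M$ and, for a finite Borel partition into sets of positive measure,
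$$q\ge1+\theta\ \text{ on }\mathcal K_i\times\mathcal K_i,\qquad q\le1-\theta\ \text{ on }\mathcal K_i\times\mathcal K_j\quad(i\ne j).$$

Since $1=\int q(x,\cdot)\le M\mu(\mathcal K_i)+1-\theta$ for $x\in\mathcal K_i$, every class has measure at least $\theta/M$.

Here $\eta=P(Y=1\mid X,X')=q/(1+q)$, so the Massart condition $|2\eta-1|\ge\theta/(M+1)$ holds. The partitions in our examples are slabs cut by parallel coordinate hyperplanes. The examples therefore belong to the class $\mathcal P_{\alpha,1,\xi}$ of Waida and Kanamori (2025) for every $\alpha>0$, with fixed hyperparameters $\xi$ independent of $t$ and $D$.

### 2.3 Learning Models

For $t\in(0,\infty]$, let $\mathcal F_{t,D}$ be the set of $f\in L^2(\mathcal X;\mathbb R^D)$ with $|f|^2\le t$. Put $G_f(x,x')=\langle f(x),f(x')\rangle$. If a pair with label $\pm1$ and score $s$ incurs the loss $\ell_\pm(s)$, then twice the expected loss is
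$$L(f)=\iint\big\{q\,\ell_+(G_f)+\ell_-(G_f)\big\}.$$
A *local minimizer* is a minimizer of $L$ within an $L^\infty$-neighborhood in $\mathcal F_{t,D}$.

## 3 Formalization and Main Results

### 3.1 Problem Setting

We use the following conditions on the loss.

- **(L1)** The functions $\ell_\pm$ are convex and differentiable, with Lipschitz derivatives.
- **(L2)** They are $C^2$ near $1$, with $\ell_+'(1)=-\ell_-'(1)<0$ and $\ell_+''(1)+\ell_-''(1)>0$.
- **(L3)** We have $\ell_+'<0$ on $\mathbb R$, the function $\ell_-$ is bounded below, and $m\ell_+(s)+\ell_-(s)\to\infty$ as $s\to\infty$ for every $m>0$.

Condition (L2) places the neutral score at $1$. Any other positive neutral score can be reduced to this one by rescaling $f$.

**Example 3.1.** The logistic loss $\ell_\pm(s)=\log(1+e^{\mp b(s-1)})$, with $b>0$ fixed, satisfies (L1)–(L3). So does the spectral loss $\ell_+(s)=-2s$, $\ell_-(s)=s^2$ of HaoChen et al. (2021). The squared loss $(1\mp(s-1))^2$ and the squared hinge loss $(1\mp(s-1))_+^2$ satisfy (L1) and (L2).

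### 3.2 Key Notions

**Definition 3.2 (Decoding error).** Let $\mathrm{cl}(x)$ be the index of the class containing $x$. Define
$$\mathrm{Err}(f)=\inf_h\mu\{x:h(f(x))\ne\mathrm{cl}(x)\},$$
where $h$ ranges over all Borel maps from $\mathbb R^D$ to the class indices.

For any probability-simplex-valued decoder $g$, the $L^2$-loss $\sum_i\|g_i\circ f-\mathbf 1_{\mathcal K_i}\|_2^2$ is at least $\mathrm{Err}(f)/2$. To see this, take $h=\arg\max_i g_i$.

The next fact is the inner-product form of Proposition 4.4 of Waida and Kanamori (2025), which rests on Lin (2002).

**Proposition 3.3.** *Let $\ell_\pm(s)=(1\mp(s-1))_+$, $P\in\mathcal Q(\theta,M)$, $t\ge2$ and $D\ge d_1$. Then a minimizer exists, and every minimizer has $\mathrm{Err}(f)=0$.*

*Proof.* The integrand is minimized only at $s=2$ when $q>1$. When $q<1$, it is minimized at $s=0$ and at no positive $s$. The map $f=\sqrt2e_{\mathrm{cl}}$ attains these values. Every minimizer therefore has $G_f=2$ within classes and $G_f\le0$ across classes, almost everywhere. A constant Gram kernel on a set forces the covariance of $f$ on that set to vanish. Hence $f$ is constant on each class, with distinct values on distinct classes. ∎

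### 3.3 Main Theorems

**Theorem 3.4 (Lower bound).** *Assume (L1) and (L2). There are $\theta_0,c,D_0>0$, depending only on the loss, with the following property. For all $t\in[4,\infty]$ and $D\ge D_0$, there is $P\in\mathcal Q(\theta_0,2)$, whose classes are three slabs of measure $1/3$, such that $L$ has a minimizer in $\mathcal F_{t,D}$ and every minimizer satisfies*
$$\mathrm{Err}(f)\ge c\,(t^{-1}+D^{-1/2}).$$

**Theorem 3.5 (Upper bound).** *Assume (L1) and (L3), and let $P\in\mathcal Q(\theta,M)$, $t\in(0,\infty]$ and $D\ge3$. Every local minimizer satisfies*
$$\mathrm{Err}(f)\le C\big(t^{-1}+\|f\|_2^2/D\big),$$
*where $C$ depends only on the loss, $\theta$ and $M$. Here $\|f\|_2^2\le t$, and for the spectral loss also $\|f\|_2^2\le M\sqrt D$.*

Fix $\theta\le\theta_0$ and $M\ge2$. Let $\mathfrak e(t,D)$ be the supremum of $\mathrm{Err}(f)$ over $P\in\mathcal Q(\theta,M)$ and over minimizers $f$. Under (L1)–(L3), the two theorems give, for large $D$,
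$$\mathfrak e(t,D)\asymp t^{-1}\quad(4\le t\le\sqrt D),\qquad\inf_{t\ge4}\mathfrak e(t,D)\asymp D^{-1/2}.$$
For the spectral loss, $\mathfrak e(t,D)\asymp t^{-1}+D^{-1/2}$ for all $t\in[4,\infty]$.

The lower bound passes to estimators when the decoder is regular.

**Corollary 3.6.** *Let $t<\infty$, and take $P$ and $c$ from the proof of Theorem 3.4. Suppose that $\widehat f_n\in\mathcal F_{t,D}$ satisfies $L(\widehat f_n)\to\min L$ in probability. Let $\widehat g_n$ be probability-simplex-valued decoders with uniformly bounded Lipschitz constants. Then*
$$\liminf_n\mathbb E\sum_i\|\widehat g_{n,i}\circ\widehat f_n-\mathbf 1_{\mathcal K_i}\|_2^2\ge c\,(t^{-1}+D^{-1/2}).$$
*Both $\widehat f_n$ and $\widehat g_n$ may depend on $P$.*

With uniform marginals and infinitely many negative samples, the InfoNCE risk (van den Oord et al., 2018; Wang and Isola, 2020) is
$$L_{\rm NCE}(f)=-\iint q\,G_f+\int\log\Big(\int e^{G_f(x,x')}dx'\Big)dx.$$

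**Theorem 3.7 (InfoNCE).** *There are absolute constants $c,C>0$ and fixed hyperparameters $\xi$ with the following property. For every $t\in[1,\infty)$, there is a distribution in $\mathcal P_{\alpha,1,\xi}$ with uniform marginals and six slab classes such that, for every $D\ge Ct^2$, the risk $L_{\rm NCE}$ has a minimizer in $\mathcal F_{t,D}$ and every minimizer has $\mathrm{Err}(f)\ge c/t$. The same holds under the constraint $|f|^2=t$.*

In this example $p_Y(1)$ is a fixed number slightly below $1/2$.

## 4 Proof Outline of Theorem 3.4

Given a candidate $f_0$, write $G_0=G_{f_0}$. Let $V\subset L^2(\mathcal X)$ be the span of its coordinates, and let $\Pi$ be the orthogonal projection onto $V$. By convexity,
$$L(f)-L(f_0)\ge\iint S\,(G_f-G_0),\qquad S=q\,\ell_+'(G_0)+\ell_-'(G_0).\tag{1}$$
We choose $f_0$ and $S$ first and solve for $q$. Two certificates then prove global optimality.

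### 4.1 When the Norm Is Exhausted

**Lemma 4.1.** *Let $|f_0|^2\equiv t<\infty$. Suppose that a functional $L$ satisfies the inequality in (1) for a bounded symmetric kernel $S$. Suppose also that, for some $\nu>0$, we have $S=-\nu I$ on $V$ and $S\succeq-\frac\nu2I$ on $V^\perp$. Then, for all $f\in\mathcal F_{t,D}$,*
$$L(f)-L(f_0)\ge\tfrac\nu2\|(I-\Pi)f\|_2^2.$$
*In particular, $f_0$ is a minimizer and every minimizer is a linear image of $f_0$.*

*Proof.* We have $\iint SG_0=-\nu t$ and
$$\iint SG_f\ge-\nu\|\Pi f\|_2^2-\tfrac\nu2\|(I-\Pi)f\|_2^2\ge-\nu t+\tfrac\nu2\|(I-\Pi)f\|_2^2.\qquad∎$$

### 4.2 When the Dimension Is Exhausted

In this case the problem is not convex. Moreover, the logistic risk grows only linearly, so it does not control $\|G_f-G_0\|_2$. We use the Huber function $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-1/2$ otherwise.

**Lemma 4.2.** *Let $\mathcal D=\bigcup_jC_j\times C_j$ for finitely many disjoint sets $C_j$. Let $O$ be a set of measure $2\varepsilon>0$ disjoint from them, and let $|w|=\mathbf 1_O$. Suppose that a bounded $f_0:\mathcal X\to\mathbb R^D$ and a number $\lambda_0\ge48\varepsilon$ satisfy*
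$$\int wf_0=0,\qquad\int f_0f_0^\top\succeq\lambda_0I_D,\qquad\|G_0\mathbf 1_{\mathcal D}\|_{\rm op}\le\frac{\lambda_0}4,\qquad|G_0|\le2\ \text{ off }\mathcal D.$$
*For $f\in L^2(\mathcal X;\mathbb R^D)$, put $\zeta=\int wf$ and $\mathcal H=\iint_{\mathcal D^c}H(G_f-G_0)$. If $\mathcal H\le|\zeta|^2/2$, then $\zeta=0$ and $\mathcal H=0$.*

In words, separating the two halves of $O$ changes their scores against the rest of the space, because no direction of $\mathbb R^D$ is unused.

### 4.3 The Source of the Exponents

A bounded kernel can have $N$ eigenvalues of order $N^{-1/2}$. Representing them takes $N$ dimensions and squared norm of order $\sqrt N$. Separating two sets of measure $\varepsilon$ corresponds to an eigenvalue of order $\varepsilon$. We take $N\asymp\min\{t^2,D\}$ and let $\varepsilon$ be a small multiple of $N^{-1/2}$, so that the minimizer prefers the $N$ directions that carry no class information.

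## 5 Discussion

**Two classes.** Theorem 3.4 cannot hold in general with two classes. Consider the spectral loss with $t=\infty$ and $D\ge2$, and put $\sigma=\mathbf 1_{\mathcal K_1}-\mathbf 1_{\mathcal K_2}$. The kernel $(\sigma\otimes\sigma)(q-1)$ is at least $\theta$. By the Perron–Frobenius theorem for positive kernels, the top eigenvalue of $q-1$ is simple and its eigenfunction has the sign of $\sigma$. This function and the constant are the two leading eigenfunctions of $q$. By the Eckart–Young theorem, both lie in the span of the coordinates of every minimizer, so $\mathrm{Err}(f)=0$.

**Scope of the lower bounds.** The following restrictions should be kept in mind.

1. The distribution depends on the loss and on $(t,D)$, although its margin and density bound depend only on the loss. We have not optimized the constants, and they are small.
2. With an arbitrary decoder, the conclusion can only concern exact minimizers, since an arbitrarily small perturbation of $f$ can encode the class. Corollary 3.6 is the statement for approximate minimizers.
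3. Our examples are not required to have a positive semidefinite $q$. The class of Waida and Kanamori does not impose this, but models with conditionally independent augmentations do. We make no lower-bound claim for that smaller class.
4. We use inner-product scores. Waida and Kanamori use an affine function of the squared distance, which on a sphere is an affine function of the inner product. We do not treat smooth losses restricted to their simplex-valued maps.

## 6 Related Literature

### 6.1 Related Work on Surrogate Losses

Convex surrogates are known to fail under structural constraints in linear classification (Long and Servedio, 2010) and in ranking (Duchi et al., 2010). Ramaswamy and Agarwal (2016) study the dimension needed for calibration, and Finocchiaro et al. (2019) relate polyhedral surrogates to embeddings of discrete predictions. In our problem, a piecewise linear loss succeeds in dimension three, while smooth losses fail in every sufficiently large finite dimension.

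### 6.2 Related Work on Contrastive Learning

HaoChen et al. (2021) bound the downstream error of the spectral loss through properties of an augmentation graph. Li et al. (2026) bound the excess contrastive risk of $D$-dimensional scores by a spectral tail. Both give upper bounds in terms of the particular distribution. We determine the worst-case classification error over a class defined by a margin and a density bound.

Arora et al. (2019) and Saunshi et al. (2022) give failure examples that involve restricted function classes or disjoint augmentations. Rare classes can merge under severe imbalance (Fang et al., 2021; Nguyen et al., 2026). Theorem 3.4 uses unrestricted embeddings, a density bounded above and below, and classes of equal mass.

Arvanitakis et al. (2026) prove a loss of triplet accuracy when the embedding dimension is too small for the data. In our three-class examples, three dimensions suffice to represent the Bayes classifier. Bangachev et al. (2025) characterize zero-loss configurations of the sigmoid loss, which do not arise with our noisy labels. We know of no earlier matching bounds of the form in Section 3.3.

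### 6.3 Discussion of the Proof Method

Lemma 4.1 is the usual dual certificate for a factorized semidefinite program (Burer and Monteiro, 2003). Lemma 4.2 is in the spirit of optimality criteria under rank constraints (Ha et al., 2020), but it does not assume strong convexity. Averaging second-order conditions over tangent directions, as in Appendix A.4, follows Mei et al. (2017). The character sets in Appendix A.2 come from the partial spreads of Dillon (1974).

## 7 Conclusion

For inner-product embeddings, the exact recovery enjoyed by the hinge loss does not extend to any loss satisfying (L1) and (L2). Under (L3) as well, the worst-case error at the best temperature has order $D^{-1/2}$. Two cases remain open here: the exact order for the logistic loss when $t\gg\sqrt D$, and InfoNCE when $D\ll t^2$ or the number of negative samples is finite.

## A Proofs

### A.1 Proof of Lemma 4.2

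Put $\Delta=(G_f-G_0)\mathbf 1_{\mathcal D^c}$. Since $\int wf_0=0$ and $O\times\mathcal X$ is disjoint from $\mathcal D$,
$$\langle\zeta,f(x')\rangle=\int w(x)\Delta(x,x')\,dx.$$
Using $|s|\le H(s)+1/2$, we obtain $|\zeta|^2=\iint(w\otimes w)\Delta\le\mathcal H+2\varepsilon^2$. The hypothesis $\mathcal H\le|\zeta|^2/2$ then gives $\mathcal H\le2\varepsilon^2$.

Let $g=\langle\zeta,f\rangle/(2\varepsilon)$. By Jensen's inequality,
$$\int H(g)\le\mathcal H/(2\varepsilon)\le\varepsilon.\tag{2}$$
Let $J$ be the set of $x$ with $|g(x)|\le1$ and $\int H(\Delta(x,\cdot))\le\varepsilon$. Markov's inequality gives $\mu(J^c)\le4\varepsilon$.

The kernel $\Delta\mathbf 1_{\{|\Delta|\le1\}}$ has Hilbert–Schmidt norm at most $\sqrt{2\mathcal H}\le2\varepsilon$. The kernel $\Delta\mathbf 1_{\{|\Delta|>1\}}$ has absolute row integrals at most $2\varepsilon$ on $J$. By the Schur test, $\Delta$ therefore has norm at most $4\varepsilon$ on $L^2(J)$.

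The norm of $\int_{J^c}f_0f_0^\top$ equals the norm of $G_0$ on $L^2(J^c)$, which is at most $\lambda_0/4+8\varepsilon$. Hence the $D$-th largest eigenvalue of $G_0$ on $L^2(J)$ is at least $3\lambda_0/4-8\varepsilon$. Now write
$$G_f=G_0+\Delta+G_f\mathbf 1_{\mathcal D}-G_0\mathbf 1_{\mathcal D}.$$
The kernel $G_f\mathbf 1_{\mathcal D}$ is a direct sum of Gram kernels, so it is positive semidefinite. By Weyl's inequality, the $D$-th eigenvalue of $G_f$ on $L^2(J)$ is at least $\lambda_0/2-12\varepsilon\ge\lambda_0/4$.

Because $f$ takes values in $\mathbb R^D$, this means that $\int_Jff^\top\succeq(\lambda_0/4)I_D$. Together with (2),
$$\frac{\lambda_0|\zeta|^2}{16\varepsilon^2}\le\int_Jg^2\le2\int H(g)\le\frac{\mathcal H}{\varepsilon}\le\frac{|\zeta|^2}{2\varepsilon}.$$
Since $\lambda_0>8\varepsilon$, we conclude that $\zeta=0$, and then $\mathcal H=0$. ∎

### A.2 Proof of Theorem 3.4

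Multiply the loss by a constant so that $\ell_+''(1)+\ell_-''(1)=1$, and put $\kappa=-\ell_+'(1)>0$. We will fix a constant $\varrho\ge8$, and then a small constant $\gamma>0$, both depending only on the loss. The terms $O(\cdot)$ and $o(1)$ refer to $\gamma\to0$ with $\varrho$ fixed. They are uniform in all other parameters.

Put $D_0=16\gamma^{-4}+3$ and
$$N=\min\{\lceil t^2/\gamma^4\rceil,\,D-3\},\qquad\lambda=\gamma^2/\sqrt N,\qquad\varepsilon=\lambda/5000.$$
Then $\lambda N\ge4$ and $\varepsilon\ge c(t^{-1}+D^{-1/2})$. We distinguish two cases.

- **Case I:** $N=\lceil t^2/\gamma^4\rceil$. Then $t\le\lambda N$.
- **Case II:** otherwise. Then $D=N+3$ and $\lambda N<t$.

**Step 1 (Seven types).** Divide the three slabs into smaller slabs, called types, and define functions of the type $a$ by the following table. Here $h_*=48(1-3\varepsilon)$.

| type $a$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
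|---|---|---|---|---|---|---|---|
| class | 1 | 2 | 1 | 2 | 3 | 3 | 3 |
| measure | $\frac13-\varepsilon$ | $\frac13-\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\frac5{32}$ | $\frac5{32}$ | $\frac1{48}$ |
| $z^{(1)}$ | 6 | −6 | 0 | 0 | 8 | −8 | 0 |
| $z^{(2)}$ | 5 | 5 | 5 | 5 | −10 | −10 | −10 |
| $h$ | 30 | −30 | 0 | 0 | $-h_*$ | $h_*$ | 0 |
| $w$ | 0 | 0 | 1 | −1 | 0 | 0 | 0 |

Call a function even or odd according to its behavior under the reflection $1\leftrightarrow2$, $3\leftrightarrow4$, $5\leftrightarrow6$. The function $z^{(2)}$ is even with mean zero. The functions $z^{(1)},h,w$ are odd, and $\int hz^{(1)}=\int wz^{(1)}=0$.

With $\delta=10^{-4}$ and $c_*=30+1/\delta$, define
$$\Gamma=\delta\,h\otimes h-h\otimes w-w\otimes h-30\,w\otimes w=\delta\,(h-w/\delta)^{\otimes2}-c_*\,w\otimes w.$$
Thus $\Gamma$ annihilates $z^{(1)}$ and all even functions, and $\Gamma\succeq-c_*w\otimes w$.

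Put $z=(z^{(1)},z^{(2)})$ and $k_{ab}=\langle z_a,z_b\rangle-\Gamma_{ab}$. The kernel $k$ has zero row integrals. Apart from the term $-\delta h_ah_b$, whose size is below $1/4$, its entries are as follows, up to symmetry and reflection.

- Within classes: $k_{11}=61$, $k_{13}=k_{33}=55$, $k_{55}=164$, $k_{56}=36$, $k_{57}=k_{77}=100$.
- Across classes: $k_{12}=-11$, $k_{14}=k_{34}=-5$, $k_{15}=-2$, $k_{16}=-98$, $k_{17}=k_{37}=-50$, $k_{35}=-50-h_*$, $k_{36}=-50+h_*$.

Therefore
$$k\ge1\text{ within classes},\qquad k\le-1\text{ across classes},\qquad|k|\le165.\tag{3}$$

**Step 2 (Characters).** Let $Q$ be a power of two with $\varrho N\le Q^2<4\varrho N$. Divide each type into $Q^2$ slabs of equal measure, indexed by $\omega\in\mathbb F_Q^2$. We write $x=(a,\omega)$ and $x'=(b,\omega')$ for the cells containing $x$ and $x'$.

The characters of $\mathbb F_Q^2$ are $\chi_v(\omega)=(-1)^{\mathrm{Tr}(v\cdot\omega)}$. List the nonzero vectors $v$ line by line, over the $Q+1$ lines through the origin. Let $\Lambda$ consist of the first $N$ characters, and set
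$$\Omega=\sum_{\chi\in\Lambda}\chi,\qquad\Theta=\frac1{Q^2-N-1}\sum_{\chi\notin\Lambda\cup\{1\}}\chi.$$
Then $\Omega(0)=N$ and $\Theta(0)=1$.

Let $\omega\ne0$. The sum over a punctured line equals $-1$, except for the single line with $v\cdot\omega=0$, where it equals $Q-1$. The incomplete line has at most $Q-2$ elements. Since all characters together sum to zero at $\omega$,
$$|\Omega(\omega)|\le2Q\le4\sqrt{\varrho N},\qquad|\Theta(\omega)|\le6/\sqrt N\qquad(\omega\ne0).\tag{4}$$

**Step 3 (The embedding).** Let $\beta$ be an even function of the type with $\|\beta\|_\infty\le1/10$, to be chosen in Step 5. Put $\varphi=1+\gamma\beta$. For small $\gamma$ we have $\varphi_a^2+\gamma|z_a|^2\le2$. Define $u_a\ge0$ and $\nu$ by
$$\text{Case I: }\ u_a^2=\frac{t-\varphi_a^2-\gamma|z_a|^2}N,\ \ \nu=\lambda;\qquad\text{Case II: }\ u_a^2=\frac\lambda2\mathbf 1_{\{a=7\}},\ \ \nu=0.$$
Set
$$f_0(a,\omega)=\big(\varphi_a,\ \sqrt\gamma z_a,\ (u_a\chi(\omega))_{\chi\in\Lambda}\big)\in\mathbb R^{N+3}\subset\mathbb R^D.$$
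In both cases $u_a^2\le\lambda$, $|f_0|^2\le\min\{t,\lambda N\}$ and $f_0(3,\omega)=f_0(4,\omega)$. In Case I, $|f_0|^2\equiv t$ and $t/(2N)\le u_a^2\le t/N$.

Let $\mathcal D=\{\omega=\omega',\ u_au_b\ne0\}$. By (4), off $\mathcal D$,
$$G_0=\varphi_a\varphi_b+\gamma\langle z_a,z_b\rangle+u_au_b\Omega(\omega+\omega')=1+\gamma\big(\beta_a+\beta_b+\langle z_a,z_b\rangle\big)+O(\gamma^2).\tag{5}$$

For small $\gamma$, the Gram matrix of $(\varphi,z^{(1)},z^{(2)})$ is at least $\frac12I_3$. The kernel of $\Pi$ is therefore
$$\Pi_0(a,b)+u_au_b\,\Omega(\omega+\omega')/\|u\|_2^2,$$
where $\Pi_0$ is bounded by an absolute constant. In Case I we have $u_au_b/\|u\|_2^2\le2$, and in Case II we have $\nu=0$. Hence $\nu\Pi=O(\gamma^2)$ off $\mathcal D$, and $|\nu\Pi|\le C\lambda N$ on $\mathcal D$ with an absolute constant $C$.

**Step 4 (The gradient and the density).** Put $q^*_{ab}=1+\gamma k_{ab}/\kappa$, which lies in $[1/2,2]$ for small $\gamma$. Define
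$$S=\gamma\Gamma-\nu\Pi+W_{ab}\,\Theta(\omega+\omega').$$
Here $W_{ab}=0$ if $u_au_b=0$. Otherwise, $W_{ab}$ is the value at $\omega=\omega'$ of
$$q^*_{ab}\,\ell_+'(G_0)+\ell_-'(G_0)-\gamma\Gamma+\nu\Pi.$$
By (L1) and $|G_0|\le\lambda N$, we have $|W_{ab}|\le C_1\lambda N$, where $C_1$ depends only on the loss. We now fix $\varrho=8\max\{1,C_1\}$. This gives
$$\|W\Theta\|_{\rm op}\le\frac{C_1\lambda N}{Q^2-N-1}\le\frac\lambda4.\tag{6}$$
Both $\Gamma$ and $W\Theta$ annihilate $V$, by Step 1 and the orthogonality of characters. By (4), $S=\gamma\Gamma+O(\gamma^2)$ off $\mathcal D$.

Define the symmetric kernel
$$q=q^*\ \text{ on }\mathcal D,\qquad q=\frac{\ell_-'(G_0)-S}{-\ell_+'(G_0)}\ \text{ off }\mathcal D.$$
Then $S=q\,\ell_+'(G_0)+\ell_-'(G_0)$ everywhere. By (L2) and (5),
$$q=1+\frac\gamma\kappa\big(k_{ab}+\beta_a+\beta_b+o(1)\big)\quad\text{off }\mathcal D.\tag{7}$$
Take $\gamma$ so small that the $o(1)$ term is at most $1/40$ in absolute value.

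**Step 5 (The marginals).** All the kernels above depend on $(\omega,\omega')$ only through $\omega+\omega'$, and they are invariant under the reflection. Each row meets $\mathcal D$ in measure at most $Q^{-2}\le1/8$. Writing a bar for the mean, (7) gives
$$\int q(x,x')\,dx'=1+\frac\gamma\kappa\big(\beta_a+\bar\beta+e_a(\beta)\big).$$
Here $e(\beta)$ is even, depends continuously on $\beta$, and satisfies $\|e(\beta)\|_\infty\le\frac1{40}+\frac18\cdot\frac15=\frac1{20}$.

The map $\beta\mapsto-e(\beta)+\bar e(\beta)/2$ therefore sends the convex compact set of admissible $\beta$ into itself. By Brouwer's theorem it has a fixed point, and there $\beta+\bar\beta+e(\beta)=0$. Thus $q$ has uniform marginals.

By (3) and (7), for small $\gamma$ we have $1/2\le q\le2$, and $q$ defines a member of $\mathcal Q(\theta_0,2)$ with $\theta_0=\gamma/(2\kappa)$.

**Step 6 (Optimality in Case I).** On $V$ we have $S=-\nu I$. On $V^\perp$, by (6) and $\|w\|_2^2=2\varepsilon$,
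$$S\succeq-(2\gamma c_*\varepsilon+\lambda/4)I\succeq-\tfrac\nu2I,$$
provided that $\gamma\le1/20$. By Lemma 4.1, $f_0$ is a minimizer and every minimizer is a linear image of $f_0$. Every minimizer thus has the same distribution on type 3 as on type 4. These types have measure $\varepsilon$ and lie in different classes, so $\mathrm{Err}(f)\ge\varepsilon$.

**Step 7 (Optimality in Case II).** Only $W_{77}$ can be nonzero. We have $\Gamma_{77}=0$, and $G_0\ge\lambda N/2\ge2$ on $\mathcal D$. By convexity,
$$W_{77}\ge q_{77}^*\,\ell_+'(2)+\ell_-'(2).$$
The right-hand side is positive for small $\gamma$, because (L2) gives $\ell_+'(2)+\ell_-'(2)>0$. Hence $W\Theta\succeq0$. Since $S$ annihilates $V$, we obtain, with $\zeta=\int wf$,
$$\iint S\,(G_f-G_0)\ge-\gamma c_*|\zeta|^2.$$

By (L2), (5) and (7), there is $r_0\in(0,1]$, depending only on the loss, with the following property for small $\gamma$. Off $\mathcal D$, the function $q\ell_++\ell_-$ has second derivative at least $1/2$ within distance $r_0$ of $G_0$. By convexity, it exceeds its tangent at $G_0$ by at least $c_1H(s-G_0)$ at every point $s$, where $c_1=r_0/2$. Take $\gamma c_*\le c_1/2$. Then
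$$L(f)-L(f_0)\ge c_1\big(\mathcal H-|\zeta|^2/2\big).\tag{8}$$

We apply Lemma 4.2 with $O$ the union of types 3 and 4, the $C_j$ the cells of type 7, and $\lambda_0=\lambda/96$. Its hypotheses hold for the following reasons.

- The map $f_0$ is constant on $O$, so $\int wf_0=0$.
- The matrix $\int f_0f_0^\top$ is block diagonal, with one block at least $\frac\gamma2I_3\succeq\lambda_0I_3$ and the other equal to $\lambda_0I_N$.
- We have $\|G_0\mathbf 1_{\mathcal D}\|_{\rm op}\le\lambda N/(48Q^2)\le\lambda_0/4$.
- By (5), $|G_0|\le2$ off $\mathcal D$. Also, $48\varepsilon\le\lambda_0$.

If $L(f)\le L(f_0)$, then (8) and Lemma 4.2 give $\zeta=0$ and $\mathcal H=0$, and (8) then gives $L(f)=L(f_0)$. So $f_0$ is a minimizer, and every minimizer has $G_f=G_0$ almost everywhere on $O\times O$. This kernel is constant there, so $f$ is almost everywhere constant on $O$. Again $\mathrm{Err}(f)\ge\varepsilon$. ∎

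### A.3 Proof of Corollary 3.6

Let $O_3$ denote type 3. Let $\iota$ be a measure-preserving map from type 3 onto type 4 that preserves $\omega$. We claim that every deterministic minimizing sequence satisfies
$$\|f_n-f_n\circ\iota\|_{L^2(O_3)}\to0.\tag{9}$$

In Case I, this follows from Lemma 4.1, because every $v\in V$ satisfies $v=v\circ\iota$ on $O_3$.

In Case II, pass to a subsequence along which $f_n$ converges weakly to some $f\in\mathcal F_{t,D}$. Testing against product functions shows that $G_{f_n}\to G_f$ weakly in $L^2$. The risk is convex and continuous in the kernel, so $f$ is a minimizer. Hence $\int wf_n\to\int wf=0$, and (8) gives $\mathcal H(f_n)\to0$. The bounded kernels $G_{f_n}$ therefore converge in $L^2(O\times O)$ to a constant. The covariance of $f_n$ on $O$ then tends to zero, which proves (9).

For every vector $y$, we have $|y-e_1|^2+|y-e_2|^2\ge1$. By (9) and the Lipschitz bound, the $L^2$-loss on types 3 and 4 is at least $\varepsilon-o(1)$, uniformly over the decoders. This holds along every minimizing sequence. It therefore holds in probability for $\widehat f_n$, and nonnegativity of the loss gives the claim. ∎

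### A.4 Proof of Theorem 3.5

Write $G=G_f$ and $S=q\ell_+'(G)+\ell_-'(G)$. Constants depend only on the loss, $\theta$ and $M$.

**Step 1 (First-order bounds).** We first show that, pointwise,
$$SG\ge c\,G_+-C.\tag{10}$$
For $s\le0$, we have $q\ell_+'(s)s\ge0$ and $\ell_-'(s)s\ge\ell_-(s)-\ell_-(0)\ge-C$. For $s\ge0$, we have $q\ell_+'+\ell_-'\ge M\ell_+'+\ell_-'$. The last function is nondecreasing and, by (L3), eventually positive. This proves (10).

Let $A$ be any set on which $f$ is bounded. Differentiating $L((1-\delta\mathbf 1_A)f)$ at $\delta=0+$ shows that
$$\int S(x,x')G(x,x')\,dx'\le0\quad\text{for almost every }x.\tag{11}$$
By (10), $\int G_+(x,\cdot)\le C_2$ for almost every $x$. Since $\iint G=|\int f|^2\ge0$, it follows that $\iint|G|\le2C_2$. By (L1), $\iint|S|\le C_3$.

For the spectral loss, (11) gives $\|G\|_2^2\le\iint qG$, so $\|G\|_2\le M$. Since $G$ has rank at most $D$, its trace satisfies $\|f\|_2^2\le\sqrt D\|G\|_2\le M\sqrt D$.

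**Step 2 (Second-order condition).** Let $R_x$ be the orthogonal projection onto $f(x)^\perp$. For a bounded real function $w$ and a unit vector $e$, put $v(x)=w(x)R_xe$ and
$$f_\delta=(f+\delta v)\,(1+\delta^2|v|^2/t)^{-1/2}\in\mathcal F_{t,D}.$$
Let a prime denote evaluation at $x'$. In $L^2$ we have $G_{f_\delta}=G+\delta G_1+\delta^2G_2+O(\delta^3)$, where
$$G_1=\langle v,f'\rangle+\langle f,v'\rangle,\qquad G_2=\langle v,v'\rangle-\frac{|v|^2+|v'|^2}{2t}\,G.$$
By (L1),
$$L(f_\delta)-L(f)\le\iint S\,(G_{f_\delta}-G)+C\|G_{f_\delta}-G\|_2^2.$$
Averaging over $\pm\delta$ and letting $\delta\to0$ gives $0\le\iint SG_2+C\|G_1\|_2^2$.

Now average over $e$ in an orthonormal basis, and use $-SG\le C$ from (10). Put
$$\Upsilon(x,x')=\frac{\operatorname{tr}(R_xR_{x'})}D\in\Big[\frac13,1\Big],\qquad B(w_1,w_2)=\iint S\,\Upsilon\,(w_1\otimes w_2).$$
We obtain
$$-B(w,w)\le C\big(t^{-1}+\|f\|_2^2/D\big)\|w\|_2^2.\tag{12}$$

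**Step 3 (An overlap gives negative curvature).** Let $\nu_i$ be the image of $\mu|_{\mathcal K_i}$ under $f$, and let $\varepsilon_{ij}$ be the total mass of $\nu_i\wedge\nu_j$. Decoding by the largest density gives $\mathrm{Err}(f)\le\sum_{i<j}\varepsilon_{ij}$. There are at most $M/\theta$ classes, so it suffices to bound one $\varepsilon=\varepsilon_{ij}$.

Put $\sigma=\mathbf 1_{\mathcal K_i}-\mathbf 1_{\mathcal K_j}$ and
$$w_0=\mathbf 1_{\mathcal K_i}\frac{d(\nu_i\wedge\nu_j)}{d\nu_i}\circ f-\mathbf 1_{\mathcal K_j}\frac{d(\nu_i\wedge\nu_j)}{d\nu_j}\circ f.$$
Then $w_0=\sigma|w_0|$, $|w_0|\le1$ and $\|w_0\|_1=2\varepsilon$. Moreover, $w_0$ integrates to zero against every integrable function of $f(x)$.

Decompose
$$S=(\ell_+'+\ell_-')(G)-(q-1)\,|\ell_+'(G)|.$$
The first term and $\Upsilon$ are functions of $(f(x),f(x'))$, so the first term contributes nothing to $B(w_0,\cdot)$. On $(\mathcal K_i\cup\mathcal K_j)^2$ we have $(q-1)(\sigma\otimes\sigma)\ge\theta$. Consequently $B(w_0,w_0)\le0$, and
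$$B(w_0,\sigma)\le-\frac\theta3\int|w_0(x)|\int_{\mathcal K_i\cup\mathcal K_j}|\ell_+'(G(x,x'))|\,dx'\,dx.$$

Let $m=\theta/M$. The set $\mathcal K_i\cup\mathcal K_j$ has measure at least $2m$. By Step 1, $G(x,\cdot)>C_2/m$ on a set of measure at most $m$. Elsewhere, $|\ell_+'(G)|\ge|\ell_+'(C_2/m)|>0$. Hence $B(w_0,\sigma)\le-c_2\varepsilon$. Also, $B(\sigma,\sigma)\le C_3$.

For $w=w_0+(c_2\varepsilon/C_3)\sigma$, we obtain
$$B(w,w)\le-c_2^2\varepsilon^2/C_3,\qquad\|w\|_2^2\le C\varepsilon.$$
Substituting into (12) gives $\varepsilon\le C(t^{-1}+\|f\|_2^2/D)$. ∎

### A.5 Proof of Theorem 3.7

Let $\gamma>0$ be a small absolute constant, and put
$$N=\lceil t^2/\gamma^4\rceil,\qquad\lambda=(t-\gamma)/N,\qquad\varepsilon=\lambda/500.$$
Then $\gamma^4/(4t)\le\lambda\le\gamma^2/\sqrt N$. Assume that $D\ge N+2$.

**Step 1 (The embedding).** Divide $\mathcal X$ into six equal slabs, with positions $j=0,\dots,5$. Split position $0$ into a slab $A$ of measure $\varepsilon$, adjacent to position $1$, and the remainder $B$. Assign $A$ to class $1$, and assign every other point to the class given by its position. Divide each of these seven sets into equal cells indexed by $\omega\in\{\pm1\}^N$.

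With $z_j=(\cos\frac{\pi j}3,\sin\frac{\pi j}3)$, define $f_0=(\sqrt\gamma z_j,\sqrt\lambda\,\omega)$. Then $|f_0|^2=t$. The normalized kernel $p=e^{G_0}/\int e^{G_0(x,\cdot)}$ factorizes as
$$p=p_0(j,j')\prod_{i=1}^N\big(1+\omega_i\omega_i'\tanh\lambda\big),\qquad p_0\propto e^{\gamma\langle z_j,z_{j'}\rangle}.$$
Both $p$ and $p_0$ are symmetric and positive semidefinite, with row integrals one. By convexity of the log-integral, the inequality in (1) holds for $L_{\rm NCE}$ with $S=p-q$.

**Step 2 (The density).** Let $h=(-1,\frac52,-\frac52,1,\frac12,-\frac12)$ as a function of $j$. It is orthogonal to the constants and to both coordinates of $z$. Let
$$w=\mathbf 1_A-\frac{\varepsilon}{1/6-\varepsilon}\mathbf 1_B,$$
which is orthogonal to every function of $j$ and has $\|w\|_2^2\le2\varepsilon$. Put
$$\Gamma=\tfrac1{100}\,h\otimes h-h\otimes w-w\otimes h-2\,w\otimes w\succeq-102\,w\otimes w.$$

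Let $\phi=N^{-1/2}$. Expanding $\prod_i(\cos\phi+\mathrm i\,\omega_i\omega_i'\sin\phi)$ shows that the kernel $\sin(\phi\langle\omega,\omega'\rangle)$ has eigenvalue
$$s_k=\cos^{N-k}\!\phi\;\sin^k\!\phi\;\sin(k\pi/2)$$
on the monomials of degree $k$ in $\omega$. We have $s_0=0$ and $s_1\ge\phi/4$, and $|s_k|\le2s_1/N$ for $k\ge2$. Define
$$q=p_0+2\lambda\langle z_j,z_{j'}\rangle-\gamma\Gamma+\frac{\lambda+\tanh\lambda}{s_1}\sin(\phi\langle\omega,\omega'\rangle).$$
This kernel is symmetric with uniform marginals, and
$$q=1+\gamma\big(\langle z_j,z_{j'}\rangle-\Gamma\big)+O(\gamma^2).$$

Up to an error of at most $1/16+O(\varepsilon)$, the kernel $\langle z_j,z_{j'}\rangle-\Gamma$ has the following values.

- For two points outside $A$, it is $1$ within a class and at most $1/2$ across classes.
- For one point in $A$ and one outside $A$ at position $0,\dots,5$, it is $(0,3,-3,0,0,0)$.
- For two points in $A$, it is $1$.

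For small $\gamma$, we therefore have $q\ge1+7\gamma/8$ within classes, $q\le1+5\gamma/8$ across classes, and $1/2\le q\le2$. Choose $p_Y(-1)/p_Y(1)=1+3\gamma/4$. Then $\eta>1/2$ exactly within classes, with an absolute Massart margin. The distribution thus belongs to $\mathcal P_{\alpha,1,\xi}$ for a fixed $\xi$.

**Step 3 (The certificate).** The operator $S=p-q$ vanishes on functions with mean zero on every cell. On functions that are constant on cells, it preserves the degree in $\omega$.

- In degree $0$, it equals $\gamma\Gamma-\lambda\Pi_z$, where $\Pi_z$ projects onto the span of the coordinates of $z$. It is $-\lambda I$ on this span and at least $-204\gamma\varepsilon I\succeq-\frac\lambda2I$ on its orthogonal complement.
- On multiples of a single $\omega_i$, it acts as $(\tanh\lambda)\,p_0-(\lambda+\tanh\lambda)\,1\otimes1$. It has eigenvalue $-\lambda$ on $\omega_i$ and is positive semidefinite on the orthogonal complement.
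- In degree at least $2$, it is at least $-(4\lambda/N)I\succeq-\frac\lambda2I$.

Lemma 4.1 applies with $\nu=\lambda$. Hence $f_0$ is a minimizer on both the ball and the sphere, and every minimizer is a linear image of $f_0$. Every minimizer therefore has the same conditional distribution on $A$ as on $B$. These sets lie in different classes, so $\mathrm{Err}(f)\ge\varepsilon\ge\gamma^4/(2000\,t)$. ∎
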